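# Compression of Non-Gaussian Data with Autoencoders: The Sharp Time Horizon of the Gaussian Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kögler, Shevchenko, Hassani and Mondelli showed that gradient descent on a two-layer 1-bit autoencoder treats sparse Gaussian data as if it were Gaussian. Their theorem keeps the training time $T$ (step size times number of steps) fixed while the dimension $d$ grows. We determine how long this behavior lasts. For sparse Gaussian data and small smoothing noise, the trajectory is asymptotically Gaussian if and only if $T=o(d)$. The same threshold holds for every symmetric i.i.d. source with positive excess kurtosis, eight moments and a density component bounded below on an interval. For negative excess kurtosis, we prove that the loss stays on the Gaussian plateau until a time of order at least $d/\log d$. We also compute the leading non-Gaussian motion of the encoder. The proof shows that the iterates remain close to odd Lipschitz functions of the random initialization and noise, which keeps the weights delocalized.

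## 1 Introduction

A two-layer 1-bit autoencoder compresses $x\in\mathbb R^d$ into $n=rd$ bits and reconstructs it linearly. Its output and mean-squared error (MSE) are
$$
\hat x=A\,\mathrm{sign}(Bx),\qquad \mathcal R(A,B)=d^{-1}\,\mathbb E\|x-\hat x\|_2^2, \tag{1}
$$
where $B\in\mathbb R^{n\times d}$ and $A\in\mathbb R^{d\times n}$. For standard Gaussian data and $r\le1$, the optimal MSE is $\mathcal R_{\rm Gauss}=1-2r/\pi$ (Shevchenko et al., 2023).

The main result of Kögler et al. (2024, Theorem 4.1) is that sparsity does not change what gradient descent learns. For sparse Gaussian data and step size $\eta=\Theta(d^{-1/2})$, the first $T_{\max}/\eta$ iterates are asymptotically those of Gaussian data. The constant $T_{\max}$ is fixed, and the error bounds in the proof grow exponentially with it.

This covers the approach to $\mathcal R_{\rm Gauss}$, but not what follows. For other sources, the same authors observe a long plateau at $\mathcal R_{\rm Gauss}$ and then a drop, and they leave its time scale open. We therefore ask:

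> *For how long, and for which sources, does gradient descent behave as if the data were Gaussian?*

Let $\kappa$ be the excess kurtosis of the source. When the smoothing noise of the algorithm is small, our results are as follows.

- Theorem 4.1 extends the time horizon from a constant to order $d$ if $\kappa\ge0$, and to order $d/\log d$ if $\kappa<0$. It covers a broad class of symmetric i.i.d. sources and allows constant step sizes. After a time of order $\log d$, the MSE is within $O(1/d)$ of $\mathcal R_{\rm Gauss}$.
- Theorem 5.1 identifies the first effect of non-Gaussianity. The row space of the encoder rotates in an explicit direction, at speed $\frac{2|\kappa|}{3\pi d}\sqrt{6(1-r)}$.
- Corollary 5.2 shows that the horizon is sharp for $\kappa>0$, and so for sparse Gaussian data. The trajectory is asymptotically Gaussian exactly when $T_{\max}=o(d)$.

## 2 Related work

**Shallow non-linear autoencoders.** Refinetti and Goldt (2022) study training at vanishing compression rate, and Cui and Zdeborová (2023) study denoising. Conde Mendes et al. (2026) show that one hidden unit can learn a spike that is invisible to PCA. The closest results are those of Shevchenko et al. (2023) and Kögler et al. (2024). We take from them the algorithm and the idea of comparing it with a recursion on singular values. Lemma A.3 is a version of their analysis with constants uniform in time.

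**Universality and delocalization of gradient methods.** Gaussian approximations require the weights to be spread over many coordinates. Bruna et al. (2023) conjectured this property for SGD on single-index models. Gheissari and Jagannath (2025) and Young (2026) prove versions of it for finitely many neurons and bounded rescaled time. Chen et al. (2019) obtain incoherence in phase retrieval by leave-one-out arguments. Here both the number of neurons and the time are proportional to $d$.

**Kurtosis and feature learning.** Fourth cumulants drive independent component analysis (Ricci et al., 2025) and $\ell^4$ dictionary learning (Zhai et al., 2020). Lufkin et al. (2024) relate negative excess kurtosis to the localization of receptive fields. The same sign separates our two horizons.

**Origin of the tools.** Viewing an algorithm as a Lipschitz function of Gaussian randomness is familiar from spin glasses (Huang and Sellke, 2022). Bounding the expansion of gradient steps is standard in stability analysis (Hardt et al., 2016). The dyadic decomposition in Lemma A.5 is in the spirit of Friedman, Kahn and Szemerédi (1989).

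## 3 Preliminaries

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and maximum-entry norms. The rows of $B$ are $b_i$. Entrywise products and powers are written $B\circ Z$ and $B^{\circ m}$. The diagonal and off-diagonal parts of $Z$ are $\mathrm{Diag}\,Z$ and $\mathrm{Off}\,Z$. The map $\mathrm{proj}$ normalizes rows. If $B$ has unit rows, $\Pi_B(Z)=Z-\mathrm{Diag}(ZB^\top)B$ projects row $i$ of $Z$ onto $b_i^\perp$. Each occurrence of $\mathrm{sign}(0)$ is an independent fair sign.

**Data distribution.** The coordinates of $x$ are i.i.d. with a law $\mu$ that does not depend on $d$. We set $\kappa=\mathbb Ex_1^4-3$.

**Assumption 3.1.** *The law $\mu$ is symmetric, $\mathbb Ex_1^2=1$ and $\mathbb Ex_1^8<\infty$. On some open interval, $\mu$ dominates a positive multiple of Lebesgue measure.*

Atoms are allowed. The sparse Gaussian law $(1-p)\delta_0+p\,\mathcal N(0,1/p)$ qualifies, with $\kappa=3(1-p)/p$. So do the sparse Laplace law and the sparse Gaussian mixture in the experiments of Kögler et al. Some regularity is necessary: for a finitely supported law, the gradient of (1) in $B$ vanishes almost everywhere.

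## 4 A long Gaussian phase

We study the algorithm of Kögler et al., with the indexing and normalization of their Appendix A:
$$
A(t)=\arg\min_A\mathcal R(A,B(t)),\qquad B(t+1)=\mathrm{proj}\big(B(t)-\eta\,[\nabla(B(t))+G(t)]\big). \tag{2}
$$
Here $\nabla(B)=\Pi_B\big(d\cdot\partial_B\mathcal R(A,B)\big)$, evaluated at the least-norm minimizer $A$. We set $\nabla(B)=0$ if a partial derivative does not exist. The smoothing noise $G(t)$ has independent $\mathcal N(0,\sigma^2)$ entries.

The initialization is $B(0)=\mathrm{proj}(B'(0))$, where $B'(0)$ has independent $\mathcal N(0,1/d)$ entries. Let $B_{\rm Gauss}(t)$ be the iterates for $x\sim\mathcal N(0,I)$, with the same initialization and noise.

Write the thin SVD of $B(0)$ as $US(0)V^\top$. Define $S(t)=\mathrm{diag}(s_i(t))$ by
$$
s_i(t+1)\propto s_i(t)\Big(1+2\alpha\eta\Big[\frac1{(s_i(t)^2+\alpha)^2}-\frac1n\sum_{l=1}^n\frac{s_l(t)^2}{(s_l(t)^2+\alpha)^2}\Big]\Big), \tag{3}
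$$
where $\alpha=\pi/2-1$ and the common factor is fixed by $\sum_is_i(t+1)^2=n$. This recursion does not involve $\mu$.

**Theorem 4.1 (Gradient descent stays Gaussian for a long time).** *Let $\mu$ satisfy Assumption 3.1, and fix $r\in(0,1)$, $\gamma>1$ and $q>0$. There are positive constants $\eta_0,c_*,c,C,d_0$, depending only on $\mu,r,\gamma,q$, with the following property. Let $d\ge d_0$, $d^{-\gamma}\le\eta\le\eta_0$ and $d^{-\gamma}\le\sigma\le\gamma/d$. Set*
$$
\varepsilon=\frac1d+\sigma\sqrt d,\qquad \bar\varepsilon=\varepsilon+\mathbf 1_{\{\kappa<0\}}\frac{\log d}{d},\qquad T_*=\frac{c_*}{\bar\varepsilon}.
$$
*With probability at least $1-d^{-q}$, for all $t\le T_*/\eta$,*
$$
\|S(t)^2-I\|\le Ce^{-c\eta t},\qquad \|B(t)\|_{\max}\le C\frac{\log d}{\sqrt d}, \tag{4}
$$
$$
\|B(t)-US(t)V^\top\|+\|B(t)-B_{\rm Gauss}(t)\|\le C\Big(\frac{\log d}{\sqrt d}+\varepsilon\eta t\Big), \tag{5}
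$$
$$
|\mathcal R(A(t),B(t))-\mathcal R_{\rm Gauss}|\le C\Big(e^{-c\eta t}+\frac1d\Big). \tag{6}
$$

Taking sparse Gaussian data, $\eta=\Theta(d^{-1/2})$ and bounded $\eta t$ recovers the theorem of Kögler et al., over its whole range of $\sigma$. Even at the largest noise level, $T_*$ is of order $\sqrt d$. For $\sigma\le d^{-3/2}$, it is of order $d$ if $\kappa\ge0$ and of order $d/\log d$ if $\kappa<0$.

**Proof sketch.** Put $\rho=BB^\top-I$. For delocalized $B$, the gradient is approximately
$$
\widetilde M B+\frac{2\kappa}{3\pi}B^{\circ3},
$$
where $\widetilde M$ is symmetric and close to a positive multiple of $\rho$. The first term drives $\rho$ down to size $\varepsilon$. Because it is symmetric, it separates two trajectories at rate only $O(\|\rho\|+1/d)$. The cubic term does not separate them if $\kappa\ge0$. If $\kappa<0$, it does so at rate $O(\|B\|_{\max}^2)=O(\log d/d)$.

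Up to time $T_*$, the iterate is therefore a Lipschitz function of the initialization and the noise, up to a small additive error. It is also an odd function. Gaussian concentration then shows that the next iterate is delocalized, which closes an induction. To reach times of order $d$, we prove $\|B^{\circ3}\|=O(1/d)$ with no logarithmic loss. Appendix A gives the full proof.

**Plateaus in the learning dynamics.** If $\mathbb E|x_1|>\sqrt{2/\pi}$, a subsampled identity encoder beats $\mathcal R_{\rm Gauss}$ by a constant (Kögler et al., 2024, Proposition 4.2). Nevertheless, under Assumption 3.1 and for $\sigma\le d^{-3/2}$, (6) keeps the MSE at $\mathcal R_{\rm Gauss}+O(1/d)$ throughout $C\log d\le\eta t\le cd/\log d$. This bounds the length of the plateau of algorithm (2) from below.

## 5 Departure from the Gaussian trajectory

Let $Q=UV^\top$, and let $P=I-VV^\top$ project onto the orthogonal complement of the initial row space. Any matrix of the form $USV^\top$ is annihilated by $P$. Hence $B(t)P$ measures motion that no change of singular values can explain.

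**Theorem 5.1 (Leading non-Gaussian drift).** *In the setting of Theorem 4.1, let $\sigma\le d^{-2}$. With probability at least $1-2d^{-q}$, for all $t\le T_*/\eta$ and $\tau=\eta t/d$,*
$$
\frac1{\sqrt n}\Big\|B(t)P+\frac{2\kappa}{3\pi}\,\eta t\,Q^{\circ3}P\Big\|_F\le C\tau\Big(\tau+\frac{\log d}{\sqrt d}\Big)^{1/3}+C\frac{\log d}d. \tag{7}
$$
*On the same event,*
$$
\frac1{\sqrt n}\|Q^{\circ3}P\|_F=\frac{\sqrt{6(1-r)}+o(1)}{d},\qquad \|B_{\rm Gauss}(t)P\|\le \frac{C\tau}{\sqrt d}. \tag{8}
$$

For sparse Gaussian data with $p<1$ and $\log d\ll\eta t\ll d$, this gives
$$
\frac{\|B(t)P\|_F}{\sqrt n}=(1+o(1))\,\frac{2(1-p)}{\pi p}\sqrt{6(1-r)}\;\frac{\eta t}{d}.
$$
The encoder thus responds to the sparsity, while the MSE remains Gaussian up to $O(1/d)$.

**Corollary 5.2 (Sharp horizon).** *In the setting of Theorem 5.1, let $\kappa>0$, and let $T_{\max}=T_{\max}(d)$ be deterministic. Then*
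$$
\sup_{t\le T_{\max}/\eta}\|B(t)-B_{\rm Gauss}(t)\|\to0\ \text{ almost surely}\quad\Longleftrightarrow\quad T_{\max}=o(d).
$$
*The same equivalence holds with $\inf_S\|B(t)-USV^\top\|$ in place of $\|B(t)-B_{\rm Gauss}(t)\|$.*

Both results are proved in Appendix B.

**What remains open.** For $\kappa<0$, the equation $\dot b=\frac{2|\kappa|}{3\pi}b^3$, started from the largest initial entry, blows up at a time of order $d/\log d$. This suggests that our second horizon is also sharp, but we do not prove it. We also do not treat $r\ge1$, sharpness for $\sigma>d^{-2}$, or the MSE after time $T_*$.

## A Proof of Theorem 4.1

### A.1 Additional notation

Set
$$
h=\frac\pi2,\qquad \beta=\frac{4\alpha}{h^3},\qquad \lambda=\frac1{3h}=\frac2{3\pi},\qquad \zeta=\frac{\log d}{\sqrt d},\qquad \rho(B)=BB^\top-I.
$$
We take $c_*\le1$ and $\eta_0\le\min\{1,1/(2\beta)\}$. Constants $C,c$ may depend on $\mu,r,\gamma,q$. They do **not** depend on a parameter $\Lambda\ge1$, which is chosen at the end. Constants that may also depend on $\Lambda$ are written $C_\Lambda,c_\Lambda$, or hidden in $\lesssim$. The dimension is large in terms of all of these. A quantity is *negligible* if it is $O(d^{-m})$ for every $m$.

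Put $a=(1-\sqrt r)^2/10$. Let $\mathcal D$ be the set of symmetric matrices $\rho$ with zero diagonal, $\|\rho\|_{\max}\le1/2$ and $aI\preceq I+\rho\preceq a^{-1}I$. The *good set* $\mathcal G$ consists of the matrices $B$ with $\rho(B)\in\mathcal D$ and
$$
\begin{gathered}
\max_i\|b_i\|_{10}\le\Lambda d^{-2/5},\qquad \|B^{\circ3}\|\le\Lambda/d,\qquad \Big(\sum_i\|b_i\|_\infty^4\Big)^{1/4}\le\Lambda\sqrt\zeta,\\
\text{and, if }\kappa<0,\quad \|B\|_{\max}\le\Lambda\sqrt{\log d/d}.
\end{gathered} \tag{9}
$$
For $B\in\mathcal G$, $2\le m\le10$ and any $Z$, it follows that
$$
\|b_i\|_m^m\lesssim d^{1-m/2},\qquad \|B\|_{\max}\le d^{-1/3},\qquad \|B^{\circ2}\circ Z\|_F\lesssim\zeta\|Z\|. \tag{10}
$$

We use three standard facts. For the first two, see Vershynin (2018).

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $y$ with probability at most $2e^{-cy^2/L^2}$. For the uniform measure on $SO(n)$ or $\mathbb S^{n-1}$, the bound is $2e^{-cny^2/L^2}$.
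- The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+y$ of $\sqrt d$, with probability at least $1-2e^{-cy^2}$.
- A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun, 1934).

### A.2 Outline

Define
$$
g(b)=\sqrt h\,\mathbb E[\mathrm{sign}(b\cdot x)\,x],\qquad k(b,b')=h\,\mathbb E[\mathrm{sign}(b\cdot x)\,\mathrm{sign}(b'\cdot x)].
$$
Ties contribute zero to both. Let $\Gamma$ have rows $g(b_i)$. Let $K$ have diagonal entries $h$ and off-diagonal entries $k(b_i,b_l)$.

If $K$ is invertible, least squares gives $A^\top=\sqrt h\,K^{-1}\Gamma$ and
$$
\mathcal R(A,B)=1-d^{-1}\mathrm{Tr}(K^{-1}\Gamma\Gamma^\top). \tag{11}
$$
Let $a_i$ be the rows of $K^{-1}\Gamma$, and let $W$ be their Gram matrix. Row $i$ of $\nabla(B)$ is the projection onto $b_i^\perp$ of
$$
-2\,Dg(b_i)^\top a_i+2\sum_{l\ne i}W_{il}\,\nabla_1k(b_i,b_l). \tag{12}
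$$

Section A.3 treats perturbations of the Gaussian dynamics. Section A.4 contains the probabilistic tools, and Section A.5 expands (12) on $\mathcal G$. Section A.6 shows that the iterates stay in $\mathcal G$.

### A.3 Auxiliary results on the Gaussian dynamics

For both the operator norm and the Frobenius norm, denoted $\|\cdot\|_*$,
$$
\|Z\circ Y\|_*\le\max_i\|Z_{i,:}\|_2\,\|Y\|_*\le\|Z\|\,\|Y\|_*. \tag{13}
$$
The Frobenius case is immediate. For the operator norm, Cauchy–Schwarz gives $|u^\top(Z\circ Y)v|^2\le(\sum u_i^2Z_{il}^2)(\sum Y_{il}^2v_l^2)$.

We write $\mathcal Q(\rho)$ for any map that vanishes at $0$ and satisfies, in both norms,
$$
\|\mathcal Q(\rho)-\mathcal Q(\rho')\|_*\le C(\|\rho\|+\|\rho'\|)\,\|\rho-\rho'\|_*.
$$
For $\rho\in\mathcal D$, with $\arcsin$ applied entrywise, define
$$
K_0=hI+\arcsin\rho,\qquad W_0=K_0^{-1}(I+\rho)K_0^{-1},\qquad \Psi_{il}=(1-\rho_{il}^2)^{-1/2},
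$$
$$
H=2(W_0\circ\Psi-K_0^{-1}),\qquad M(\rho)=H-\mathrm{Diag}(H(I+\rho)).
$$
The Taylor coefficients of $\arcsin$ are nonnegative, so $K_0\succeq I+\rho\succeq aI$ by the Schur product theorem.

**Lemma A.1 (Gaussian gradient).** *Let $\rho=\rho(B)\in\mathcal D$. For Gaussian data, $\nabla(B)=M(\rho)B$. The matrix $M$ is symmetric, and $M(\rho)=\beta\rho+\mathcal Q(\rho)$. Moreover, $\mathrm{proj}(B-\eta MB)=N(\rho)B$, where, uniformly in $\eta\le1$,*
$$
N(\rho)=I-\eta\beta\rho+\eta\mathcal Q(\rho). \tag{14}
$$

*Proof.* For Gaussian data and unit vectors, $g(b)=b$ and $k(b,b')=\arcsin(b\cdot b')$. Thus (12) gives $\nabla(B)=\Pi_B(HB)=MB$.

By (13), applied to matrices of divided differences, $\arcsin\rho-\rho$ and $\Psi-\mathbf 1\mathbf 1^\top$ are of type $\mathcal Q$. Maps of the form $c_0I+c_1\rho+\mathcal Q(\rho)$ are closed under sums, products and $\mathrm{Diag}$. They are also closed under uniformly bounded inversion, because
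$$
(c_0I+E)^{-1}=c_0^{-1}I-c_0^{-2}E+c_0^{-2}E(c_0I+E)^{-1}E.
$$
Hence $K_0^{-1}=h^{-1}I-h^{-2}\rho+\mathcal Q$ and $W_0=h^{-2}I+(h^{-2}-2h^{-3})\rho+\mathcal Q$. By (13), $W_0\circ\Psi=W_0+\mathcal Q$. This gives $M=\beta\rho+\mathcal Q$.

Finally, $\mathrm{Diag}(M(I+\rho))=0$, so
$$
N=\big[I+\eta^2\mathrm{Diag}(M(I+\rho)M)\big]^{-1/2}(I-\eta M),
$$
which has the form (14). ∎

**Lemma A.2 (Comparison).** *Let $N$ satisfy (14) in operator norm on a bounded set of matrices. Suppose that this set contains $\rho_s=\rho(Y_s)$ and $\tilde\rho_s=\rho(\tilde Y_s)$ for $s<t$, and that $\|\tilde\rho_s\|\le Ce^{-c\eta s}$ with $c\le\beta/2$. Let $\xi_0,\xi_1=o(1)$. Assume $\|Y_0-\tilde Y_0\|\le C\xi_1$ and, for $s<t$,*
$$
\|Y_{s+1}-N(\rho_s)Y_s\|+\|\tilde Y_{s+1}-N(\tilde\rho_s)\tilde Y_s\|\le C\eta\big(\xi_0+\xi_1e^{-c\eta s}+\xi_1\|\rho_s\|\big).
$$
*Then, for $s\le t$,*
$$
\|\rho_s-\tilde\rho_s\|\le C(\xi_0+\xi_1e^{-c\eta s}),\qquad \|Y_s-\tilde Y_s\|\le C(\xi_1+\xi_0\eta s).
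$$

*Proof.* Put $v_s=\|\rho_s-\tilde\rho_s\|$, $u_s=\|Y_s-\tilde Y_s\|$ and $e_s=\xi_0+\xi_1e^{-c\eta s}$. From (14),
$$
N(I+\rho)N^\top-I=(1-2\beta\eta)\rho+\eta\mathcal Q(\rho).
$$
Therefore
$$
\begin{aligned}
v_{s+1}&\le\big[1-2\beta\eta+C\eta(v_s+\xi_1+e^{-c\eta s})\big]v_s+C\eta e_s,\\
u_{s+1}&\le(1+C\eta e^{-c\eta s})u_s+C\eta(v_s+e_s).
\end{aligned}
$$
While $C(v_s+\xi_1)\le\beta$, the first bracket is at most $\exp(-\beta\eta+C\eta e^{-c\eta s})$. Since $\sum_s\eta e^{-c\eta s}\le C$, iteration gives $v_s\le Ce_s=o(1)$. The smallness condition thus persists by induction. Summing the second recursion gives the bound on $u_s$. ∎

**Lemma A.3 (Stability of the Gaussian trajectory).** *There is an event $\Omega_{\rm init}$, determined by $B'(0)B'(0)^\top$ and with negligible failure probability, on which the following holds for $t\le d^{1+\gamma}$. First, $\|S(t)^2-I\|\le Ce^{-c\eta t}$. Second, let $\xi_0,\xi_1=o(1)$ with $\xi_1\ge\zeta$, and let $Y_0=B(0)$. Suppose that, whenever $s<t$ and $\rho_s=\rho(Y_s)\in\mathcal D$,*
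$$
Y_{s+1}=\mathrm{proj}\big(Y_s-\eta[M(\rho_s)Y_s+E_s]\big),\qquad \|E_s\|\le\xi_0+\xi_1\|\rho_s\|.
$$
*Then, for all $s\le t$,*
$$
\rho_s\in\mathcal D,\qquad \|\rho_s\|\le C(e^{-c\eta s}+\xi_0),\qquad \|Y_s-US(s)V^\top\|\le C(\xi_1+\xi_0\eta s).
$$

*Proof.* Let $X_0=\sqrt n\,B'(0)/\|B'(0)\|_F$. Outside a negligible event, $\|X_0-B(0)\|\le\zeta$, and both matrices have squared singular values in $[2a,6]$. Define $X_s$ by applying (3) to the singular values of $X_0$, keeping its singular vectors.

*Convergence of (3).* One step maps $y_i=s_i^2$ to $y_if(y_i)/\bar f$. Here $f$ is the square of the factor in parentheses in (3), and $\bar f=\sum_iy_if(y_i)/n$ is a convex combination of the $f(y_i)$. For small $\eta_0$, the function $yf(y)$ increases on $[2a,6]$, and $(\log f)'\le-c\eta$ there.

It follows that the order of the $y_i$ is preserved, the largest decreases and the smallest increases. Also $\log(y_{\max}/y_{\min})$ contracts by a factor $1-c\eta$. The mean of the $y_i$ is $1$, so both $\|S(s)^2-I\|$ and $\|\rho(X_s)\|$ are at most $Ce^{-c\eta s}$. We may take $c\le\beta/2$.

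*Changing the starting point.* In matrix form, (3) multiplies on the left by
$$
N_*=\big[1+\eta^2n^{-1}\mathrm{Tr}(M_*(I+\rho)M_*)\big]^{-1/2}(I-\eta M_*),
$$
where
$$
M_*(\rho)=-2\alpha\big[(hI+\rho)^{-2}-n^{-1}\mathrm{Tr}\big((I+\rho)(hI+\rho)^{-2}\big)I\big].
$$
On traceless $\rho$ with $aI\preceq I+\rho\preceq a^{-1}I$, we have $M_*=\beta\rho+\mathcal Q$ in operator norm, so $N_*$ satisfies (14). Lemma A.2 gives $\|X_s-US(s)V^\top\|\le C\zeta$.

*Normalizing the rows.* The left singular basis $U_0$ of $X_0$ may be taken uniform on $SO(n)$ and independent of the singular values. For diagonal $E$, each entry of $U_0EU_0^\top$ is $2\|E\|$-Lipschitz in $U_0$, and the matrix has mean $n^{-1}\mathrm{Tr}(E)I$.

Put $\ell_s=\zeta e^{-c\eta s}$ and $F_s=X_sX_s^\top(X_sX_s^\top+\alpha I)^{-2}$. Apply concentration to $\rho(X_s)$ and $F_s-h^{-2}I$. Outside a negligible event, for all $s\le d^{1+\gamma}$,
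$$
\|\rho(X_s)\|_{\max}+\|\mathrm{Diag}\,F_s-n^{-1}\mathrm{Tr}(F_s)I\|\le\ell_s. \tag{15}
$$
This completes the definition of $\Omega_{\rm init}$.

Write $X_s=D_s\tilde Y_s$ with $\tilde Y_s=\mathrm{proj}(X_s)$. Then $\|D_s-I\|\le\ell_s$, and $\tilde\rho_s=\rho(\tilde Y_s)$ has entries at most $C\ell_s$. By (13), up to errors of norm $C\ell_s$, we have $K_0(\tilde\rho_s)=hI+\rho(X_s)$ and $H(\tilde\rho_s)=-2\alpha(hI+\rho(X_s))^{-2}$. Together with (15), this gives $\|M(\tilde\rho_s)-M_*(\rho(X_s))\|\le C\ell_s$. Since
$$
\tilde Y_{s+1}=\mathrm{proj}(\tilde Y_s-\eta D_s^{-1}M_*D_s\tilde Y_s),
$$
we obtain $\|\tilde Y_{s+1}-N(\tilde\rho_s)\tilde Y_s\|\le C\eta\ell_s$. Here we used that $\mathrm{proj}$ is Lipschitz in operator norm on bounded matrices with row norms at least $1/2$.

For the same reason, $\|Y_{s+1}-N(\rho_s)Y_s\|\le C\eta\|E_s\|$. Now apply Lemma A.2 inductively. Its conclusion $\|\rho_s-\tilde\rho_s\|=o(1)$ keeps $\rho_s$ in $\mathcal D$, and the stated bounds follow. ∎

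### A.4 Concentration tools

**Lemma A.4 (Extension with an additive error).** *Let $E=-E$ be a subset of a Euclidean space. Let $f$ be an odd map from $E$ to a Euclidean space such that $\|f(\omega)-f(\omega')\|_2\le L\|\omega-\omega'\|_2+\delta$, where $L,\delta>0$. Then there is an odd $2L$-Lipschitz map $F$, defined everywhere, with $\|F-f\|_2\le4\delta$ on $E$.*

*Proof.* On a maximal $\delta/L$-separated subset of $E$, the map $f$ is $2L$-Lipschitz. Extend it from this subset to a map $F_0$ by Kirszbraun's theorem. Every point of $E$ is within $\delta/L$ of the subset, so $\|F_0-f\|_2\le4\delta$ on $E$. Take $F(\omega)=(F_0(\omega)-F_0(-\omega))/2$. ∎

**Lemma A.5 (Delocalization).** *Let $X\in\mathbb R^{n\times d}$ be an odd function of a standard Gaussian vector $\omega$ that is $1$-Lipschitz in Frobenius norm. For every $q'>0$, there is $C=C(q')$ such that, for large $d$, with probability at least $1-d^{-q'}$,*
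$$
\|X\|_{\max}\le C\sqrt{\log d},\qquad \max_i\|X_{i,:}\|_{10}\le Cd^{1/10},\qquad \|X^{\circ3}\|\le C\sqrt d.
$$

*Proof.* Each entry is centered and $1$-Lipschitz, hence sub-Gaussian. This gives the first bound. The $\ell^{10}$ norm of a row or column is $1$-Lipschitz and has mean at most $Cd^{1/10}$. So, on a symmetric event $E$ with negligible complement, all these norms are at most $2Cd^{1/10}$. On $E$, the sum of eighth powers in each row and column is at most $Cd$.

Fix $1\le m\le d$ and vectors $u,v$ of length at most $1$, one of which has $\ell^\infty$ norm at most $m^{-1/2}$. If that vector is $v$, then on $E$
$$
\sum_{i,j}u_i^2v_j^2X_{ij}^4\le\|v\|_4^2\max_i\|X_{i,:}\|_8^4\le C\sqrt{d/m}.
$$
If it is $u$, the same bound follows by using columns. Since $|y^3-y'^3|\le\frac32|y-y'|(y^2+y'^2)$, the odd function $u^\top X^{\circ3}v$ is $C(d/m)^{1/4}$-Lipschitz on $E$. Extend it and take the odd part, which has mean zero. Gaussian concentration gives
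$$
\mathbb P\big(E,\ |u^\top X^{\circ3}v|>C'\sqrt d\,(m/d)^{1/8}\big)\le2\exp\big(-cC'^2m(d/m)^{1/4}\big). \tag{16}
$$

Now require also that $u$ and $v$ have at most $2m$ nonzero entries. For fixed supports, and a fixed choice of the vector with the $\ell^\infty$ constraint, each vector ranges over a symmetric convex body. Each body has a $1/4$-net in its own norm of size at most $9^{2m}$. The supremum of the bilinear form is at most twice its maximum over the nets.

Counting supports, there are at most $\exp(Cm\log(ed/m))$ pairs of net points. For large $C'$, (16) therefore gives $|u^\top X^{\circ3}v|\le2C'\sqrt d(m/d)^{1/8}$ for all such $u,v$, except on a part of $E$ of probability at most $e^{-d^{1/4}}$.

Finally, let $u,v$ be arbitrary unit vectors. For dyadic $m$, let $u^{(m)}$ keep the coordinates of $u$ whose rank, in decreasing order of magnitude, lies in $[m,2m)$. Then $\|u^{(m)}\|_\infty\le m^{-1/2}$. Define $v^{(m)}$ likewise. We have
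$$
u^\top X^{\circ3}v=\sum_m\Big[u^{(m)\top}X^{\circ3}\sum_{m'\le m}v^{(m')}+\sum_{m'<m}u^{(m')\top}X^{\circ3}v^{(m)}\Big].
$$
The preceding bound applies to both terms in the bracket. The sum of $(m/d)^{1/8}$ over dyadic $m\le d$ is bounded. ∎

Atoms of $\mu$ can make the MSE non-smooth. The smoothing noise is used only to control this effect.

By Assumption 3.1, $\mu=\theta\nu+(1-\theta)\nu'$, where $\theta\in(0,1/2]$, both laws are symmetric, and $\nu$ has a smooth compactly supported density. Let $J$ be the random set of coordinates drawn from $\nu$. Define
$$
\delta_J(B)=\min_{i\ne l}\ \min_{s^2+s'^2=1}\|(sb_i+s'b_l)_J\|_2.
$$
This is $1$-Lipschitz in operator norm. For $B\in\mathcal G$, the Gram matrix of two rows restricted to $J$ has mean at least $\theta I/2$. Hoeffding's inequality and (10) give
$$
\mathbb P_J\big(\delta_J(B)<\sqrt\theta/2\big)\le e^{-c_\Lambda d}. \tag{17}
$$

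Let $\Gamma_J,K_J$ be defined like $\Gamma,K$, but conditionally on $J$. Let $Z_J(B)$ be the sum of the absolute values of all first partial derivatives of their entries, with $Z_J=\infty$ if one does not exist. Call $B$ *regular* if every $Z_J(B)$ is finite and
$$
\mathbb E_J\big[Z_J(B)\,\mathbf 1\{\delta_J(B)<\sqrt\theta/4\}\big]\le e^{-\sqrt d}.
$$

**Lemma A.6 (Noise gives regularity).** *Let $B^\circ$ be deterministic, with $\|B^\circ\|\le C$ and row norms at least $1/2$. Let $B=\mathrm{proj}(B^\circ-\eta G)$, where $G$ has the law of $G(0)$. Then the probability that $B$ belongs to $\mathcal G$ and is not regular is negligible, uniformly in $B^\circ$.*

*Proof.* For fixed $x$, the integrands defining $\Gamma_J$ and $K_J$ are monotone in each entry of the encoder. Thus their expectations have total variation at most $C$ along every coordinate line. By Lebesgue's theorem, the partial derivatives exist almost everywhere, and their absolute values have integral at most $C$ along the line. Each entry of $\eta G$ has density at most $d^{2\gamma}$. Hence $\mathbb E_GZ_J(B^\circ-\eta G)\le d^C$ for every $J$.

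Let $\mathcal B=\{J:\delta_J(\mathrm{proj}\,B^\circ)<3\sqrt\theta/8\}$, a deterministic family. Outside a negligible event, $\|G\|\le3\sigma\sqrt d=o(1)$. Then $Z_J(B)\le CZ_J(B^\circ-\eta G)$ by scale invariance, and
$$
\{J:\delta_J(B)<\sqrt\theta/4\}\subset\mathcal B\subset\{J:\delta_J(B)<\sqrt\theta/2\}.
$$
If any such $G$ gives $B\in\mathcal G$, then $\mathbb P_J(\mathcal B)\le e^{-c_\Lambda d}$ by (17). Markov's inequality, applied to $\mathbb E_J[Z_J(B^\circ-\eta G)\mathbf 1_{\mathcal B}]$, finishes the proof. ∎

### A.5 Expansion of the gradient

In this section, constants in $O(\cdot)$ may depend on $\Lambda$. Errors are measured in Euclidean norm for vectors and in operator norm for matrices.

**Lemma A.7 (One and two neurons).** *Let $b,b'$ be distinct rows of a regular $B\in\mathcal G$. Put $\varrho=b\cdot b'$ and $S_{mm'}=\sum_jb_j^m(b_j')^{m'}$. Then:*

*(a)* $g(b)=(1+O(1/d))\,b-\frac\kappa6b^{\circ3}+O(d^{-2})$, *where the first factor is a scalar.*

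*(b)* $Dg(b)=I-bb^\top-\frac\kappa2\mathrm{diag}(b^{\circ2})+O(1/d)$, *and $Dg(b)^\top b$ is negligible.*

*(c)* $k(b,b')=\arcsin\varrho-\frac\kappa6(S_{31}+S_{13})$, *up to an error*
$$
O\big((|\varrho|+|S_{31}|+|S_{13}|)/d+|S_{51}|+|S_{33}|+|S_{15}|+d^{-3}\big).
$$

*(d) For scalars $\xi$, $\xi'=O(1/d)$ and $\xi''=O(1)$,*
$$
\nabla_1k(b,b')=\xi b+\big((1-\varrho^2)^{-1/2}+\xi'\big)b'-\tfrac\kappa2b^{\circ2}\circ b'+\xi''(b')^{\circ3}+O(|\varrho|/d+d^{-2}).
$$

*Proof.* Let $\varphi$ be the characteristic function of $\mu$. Put $\psi(u)=\prod_j\varphi(u_j)$, $u_\pm=sb\pm s'b'$ and $R^2=s^2+s'^2$.

*Step 1: Fourier formulas.* We claim that, up to negligible errors,
$$
g(b)=-\frac1{\sqrt{2\pi}}\int\frac{\nabla\psi(sb)}s\,ds,\qquad Dg(b)=-\frac1{\sqrt{2\pi}}\int\nabla^2\psi(sb)\,ds, \tag{18}
$$
$$
k=\frac1{4\pi}\iint\frac{\psi(u_-)-\psi(u_+)}{ss'}\,ds\,ds',\qquad \nabla_1k=\frac1{4\pi}\iint\frac{\nabla\psi(u_-)-\nabla\psi(u_+)}{s'}\,ds\,ds', \tag{19}
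$$
where the integrals run over $|s|,|s'|\le\log d$.

Fix the family $\mathcal J=\{J:\delta_J(B)\ge\sqrt\theta/4\}$. By (17) and regularity, the event $J\notin\mathcal J$ contributes negligibly to all four left-hand sides. Put $\psi_{\mathcal J}(u)=\mathbb E[e^{iu\cdot x}\mathbf 1_{\{J\in\mathcal J\}}]$, which is real and even.

Since $\nu$ has a smooth compactly supported density, $|\hat\nu(v)|\le(1+cv^2)^{-1}$. For $J\in\mathcal J$ and $u=u_\pm$, we have $\sum_{j\in J}u_j^2\ge cR^2$ and $\|u\|_\infty\le2Rd^{-1/3}$. Both bounds persist in a small neighborhood of $B$. A partial derivative of order at most two affects at most two factors of the conditional characteristic function. By concavity of $\log(1+\cdot)$, the function $\psi_{\mathcal J}$ and these derivatives are therefore bounded at $u_\pm$ by
$$
C(1+cR^2d^{-2/3})^{-cd^{2/3}}. \tag{20}
$$
The integral of (20) over $R\ge\log d$ is negligible.

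Now use $\mathrm{sign}(y)=\lim_{T\to\infty}\pi^{-1}\int_{-T}^T\sin(sy)\,ds/s$, where the convergence is bounded and ties count as zero. For the contribution of $J\in\mathcal J$, this gives the formulas for $g$ and $k$, with $\psi_{\mathcal J}$ in place of $\psi$ and with unrestricted integrals.

Each numerator in (18)–(19) vanishes where its denominator does. The mean value theorem thus cancels a small denominator, at the cost of one derivative and a power of $d$. So (20) justifies both differentiation under the integral and truncation at $\log d$.

On the truncated region, each integrand is the expectation of a quantity bounded by a constant times a product of two of $|x_j|$, $|b\cdot x|$, $|b'\cdot x|$. Replacing $\psi_{\mathcal J}$ by $\psi$ therefore changes each entry of it by at most $C\,\mathbb P(J\notin\mathcal J)$. This proves the claim.

The contribution of $\mathcal J$ to $g$ is continuously differentiable and scale invariant, and its Jacobian is symmetric. Hence $Dg(b)^\top b$ is negligible.

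*Step 2: Cumulants.* Near zero,
$$
\chi(v):=\log\varphi(v)+\frac{v^2}2=\frac{\kappa v^4}{24}+\kappa'v^6+\tilde\chi(v),
$$
where $\tilde\chi$ is even and $|\tilde\chi^{(m)}(v)|\le C|v|^{8-m}$ for $m\le2$. In the region of integration, $\|u_\pm\|_\infty=o(1)$ and $\|u_\pm\|_2^2\ge R^2/2$. By (10), for $u=u_\pm$,
$$
\psi(u)=e^{-\|u\|_2^2/2}(1+O(R^4/d)),\qquad \nabla\psi=\psi\,w,\qquad \nabla^2\psi=\psi\,[ww^\top-I+\mathrm{diag}\,\chi''(u)].
$$
Here $w(u)=-u+\chi'(u)$, and $\|\chi'(u)\|_2\lesssim R^3/d$. Substitute these formulas in (18). Since $\|b^{\circ3}\|_2\lesssim d^{-1}$, $\|b^{\circ5}\|_2\lesssim d^{-2}$ and $\|b\|_\infty^4\le d^{-1}$, we obtain (a) and (b).

*Step 3: Proof of (c).* Write $\sum_j\chi((u_\pm)_j)=\chi_e\pm\chi_o$. Both $\chi_e$ and $\chi_o$ are $O(R^4/d)$, and
$$
\tfrac12[\psi(u_-)-\psi(u_+)]=e^{-R^2/2+\chi_e}\sinh(\varrho ss'-\chi_o). \tag{21}
$$
The function $\tilde\chi(v+v')-\tilde\chi(v-v')$ vanishes on both axes. Integrating its mixed derivative bounds it by $C|vv'|(|v|+|v'|)^6$. Therefore
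$$
\frac{\chi_o}{ss'}=\frac\kappa6(s^2S_{31}+s'^2S_{13})+O\big(R^4(|S_{51}|+|S_{33}|+|S_{15}|)+R^6d^{-3}\big).
$$
In particular, this ratio is at most $1/d$ times a polynomial in $R$.

In (21), replace $e^{\chi_e}$ by $1$, and replace $\sinh(\varrho ss'-\chi_o)$ by $\sinh(\varrho ss')-\chi_o$. After division by $ss'$, the error is at most $d^{-1}(|\varrho|+|\chi_o/(ss')|)e^{-R^2/4}$ times a polynomial in $R$. Part (c) now follows from
$$
\frac1{2\pi}\iint_{\mathbb R^2} e^{-R^2/2}\,\frac{\sinh(\varrho ss')}{ss'}\,ds\,ds'=\arcsin\varrho.
$$

*Step 4: Proof of (d).* Let subscripts $\pm$ denote evaluation at $u_\pm$. The last numerator in (19) equals
$$
\tfrac12(\psi_--\psi_+)(w_-+w_+)+\tfrac12(\psi_-+\psi_+)(w_--w_+).
$$
We have $w_-+w_+=-2sb+O(R^3/d)$. By (21), the first term contributes a multiple of $b$ plus $O(|\varrho|/d+d^{-2})$. For the second term,
$$
\frac{w_--w_+}{s'}=2b'-\kappa s^2b^{\circ2}\circ b'-\frac\kappa3s'^2(b')^{\circ3}+O(R^4d^{-2}),
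$$
$$
\tfrac12(\psi_-+\psi_+)=e^{-R^2/2}\cosh(\varrho ss')\,(1+O(R^4/d)).
$$
After integration, the coefficient of $b'$ is $(1-\varrho^2)^{-1/2}+O(1/d)$, and that of $b^{\circ2}\circ b'$ is $-\kappa/2+O(\varrho^2+1/d)$. Since $\|b^{\circ2}\circ b'\|_2\lesssim1/d$, this proves (d). ∎

Define
$$
\Phi=B^{\circ3}B^\top+B(B^{\circ3})^\top,\qquad \Theta=-\frac\beta6\mathrm{Off}\,\Phi-\frac\lambda2\mathrm{Diag}\,\Phi,\qquad \Xi(\rho)=K_0^{-1}-\frac Ih-\mathrm{Off}\,W_0.
$$
By the proof of Lemma A.1, $\Xi(0)=0$ and $\Xi$ is $C$-Lipschitz in both norms. Our approximation of the gradient is
$$
\nabla_0(B)=(M(\rho)+\kappa\Theta)B+\lambda\kappa B^{\circ3}+\kappa B^{\circ2}\circ(\Xi(\rho)B). \tag{22}
$$

**Lemma A.8 (Gradient and MSE).** *For regular $B\in\mathcal G$,*
$$
\|\nabla(B)-\nabla_0(B)\|_F\lesssim\|\rho\|/\sqrt d+\zeta/d, \tag{23}
$$
$$
\|\nabla(B)-M(\rho)B\|\lesssim1/d+\zeta\|\rho\|, \tag{24}
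$$
$$
|\min_A\mathcal R(A,B)-\mathcal R_{\rm Gauss}|\lesssim\|\rho\|^2+1/d. \tag{25}
$$

*Proof.* Put $z=\|\rho\|+1/d$. Let $\mathcal E$ stand for any matrix with $\|\mathcal E\|_F\lesssim z/\sqrt d$. Note that the product of an $O(z)$ matrix and an $O(1/d)$ matrix is of type $\mathcal E$.

*The decoder.* By (9) and (10),
$$
\|\Phi\|\lesssim d^{-1},\qquad \|B^{\circ3}B^\top\|_F\lesssim d^{-1/2},\qquad \|B^{\circ5}B^\top\|_F+\|B^{\circ3}(B^{\circ3})^\top\|_F\lesssim d^{-3/2}.
$$
Parts (a) and (c) of Lemma A.7 therefore give, for a diagonal matrix $D=O(1/d)$,
$$
\Gamma=B+DB-\tfrac\kappa6B^{\circ3}+\mathcal E,\qquad K=K_0-\tfrac\kappa6\mathrm{Off}\,\Phi+\mathcal E. \tag{26}
$$
In particular, $K\succeq aI/2$. Since $K_0^{-1}=I/h+O(z)$, the resolvent identity yields
$$
K^{-1}\Gamma=K_0^{-1}B+Z+\mathcal E,\qquad Z=\frac\kappa{6h^2}(\mathrm{Off}\,\Phi)B+\frac{DB}h-\frac\kappa{6h}B^{\circ3}. \tag{27}
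$$
Thus $W=W_0+(ZB^\top+BZ^\top)/h+\mathcal E$, and
$$
\mathrm{Off}\,W=\mathrm{Off}\,W_0+\kappa\Big(\frac1{3h^3}-\frac1{6h^2}\Big)\mathrm{Off}\,\Phi+\mathcal E. \tag{28}
$$
Both $Y=K^{-1}\Gamma-B/h$ and $\mathrm{Off}\,W$ are $O(z)$.

*The rows of the gradient.* Let $y_i$ be the rows of $Y$. By Lemma A.7(b),
$$
Dg(b_i)^\top a_i=(I-b_ib_i^\top)a_i-\tfrac\kappa2b_i^{\circ2}\circ y_i+O(z/d).
$$
Next, sum Lemma A.7(d) against the weights $(W_{il})_{l\ne i}$, whose Euclidean norm is $O(z)$. The multiples of $b_i$ are removed by the projection. The terms with $\xi'$ contribute $O(\|B\|z/d)$, and those with $\xi''$ contribute $O(\|B^{\circ3}\|z)$. By Cauchy–Schwarz, the remainders contribute $O(z/d)$. All row errors are thus $O(z/d)$, and (12) becomes
$$
\nabla(B)=\Pi_B\Big[-2K^{-1}\Gamma+2\big((\mathrm{Off}\,W)\circ\Psi\big)B+\kappa B^{\circ2}\circ\big(Y-(\mathrm{Off}\,W)B\big)\Big]+\mathcal E.
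$$

*Collecting terms.* By (27) and (28), $Y-(\mathrm{Off}\,W)B=\Xi B+O(1/d+z/\sqrt d)$. By (10), this replacement costs $O(\zeta/d+z/\sqrt d)$ in Frobenius norm.

Insert (27) and (28) in the other two terms, using $(\mathrm{Off}\,\Phi)\circ\Psi=\mathrm{Off}\,\Phi+\mathcal E$ and $\Pi_B(DB)=0$. The coefficient of $\kappa(\mathrm{Off}\,\Phi)B$ is $\frac2{3h^3}-\frac2{3h^2}=-\frac\beta6$. Up to the error in (23), we obtain
$$
\nabla(B)=MB+\kappa\,\Pi_B\big[-\tfrac\beta6(\mathrm{Off}\,\Phi)B+\lambda B^{\circ3}+B^{\circ2}\circ(\Xi B)\big].
$$
Now $\Pi_B(B^{\circ3})=B^{\circ3}-\frac12(\mathrm{Diag}\,\Phi)B$. For the other two terms in the bracket, the inner product of row $i$ with $b_i$ is $O(\|\rho\|/d)$, so $\Pi_B$ changes them only by $\mathcal E$. This proves (23). The bound (24) follows from (22), (23), (9) and (10).

Finally, by (26), replacing $(K,\Gamma)$ with $(K_0,B)$ in (11) changes the MSE by $O(1/d+z/\sqrt d)=O(1/d+\|\rho\|^2)$. Also
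$$
K_0^{-1}(I+\rho)=h^{-1}I+(h^{-1}-h^{-2})\rho+\mathcal Q(\rho).
$$
Since $\mathrm{Tr}\,\rho=0$ and $\mathcal R_{\rm Gauss}=1-r/h$, this gives (25). ∎

### A.6 Analysis of gradient descent

**Lemma A.9 (One step is almost non-expansive).** *If $\eta_0$ is small enough, independently of $\Lambda$, then for all $B,\bar B\in\mathcal G$, with $\rho=\rho(B)$ and $\bar\rho=\rho(\bar B)$,*
$$
\big\|B-\bar B-\eta[\nabla_0(B)-\nabla_0(\bar B)]\big\|_F\le\exp\big(C\eta(\|\rho\|+\|\bar\rho\|)+C_\Lambda\eta\bar\varepsilon\big)\,\|B-\bar B\|_F.
$$

*Proof.* Put $\Delta=B-\bar B$, $u=\|\Delta\|_F$ and $v=\|\rho-\bar\rho\|_F\le Cu$. Let $z=\|\rho\|+\|\bar\rho\|+\Lambda/d$ and $w=z+d^{-2/3}$, so that $w^2\le Cz$. Let $M_1,M_2$ be the values of the symmetric matrix $M+\kappa\Theta$ at $B$ and $\bar B$. Their operator norms are at most $Cz$.

By (10), $\|B^{\circ3}-\bar B^{\circ3}\|_F\le3d^{-2/3}u$. Since $\Lambda/d\le d^{-2/3}$, the two values of $\Theta$ differ by at most $Cd^{-2/3}u$ in Frobenius norm. Lemma A.1 then gives
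$$
\|M_1-M_2-\beta(\rho-\bar\rho)\|_F\le Cwu.
$$
By the symmetry of $M_1$ and $M_2$,
$$
\begin{aligned}
\langle M_1B-M_2\bar B,\Delta\rangle&=\tfrac12\langle M_1-M_2,\rho-\bar\rho\rangle+\tfrac12\langle(M_1+M_2)\Delta,\Delta\rangle\\
&\ge\tfrac\beta2v^2-Cwuv-Czu^2.
\end{aligned}
$$

The last term of (22) changes by at most $Czu+Cd^{-2/3}v$ in Frobenius norm. Indeed, $\|\Xi(\rho)B\|_{\max}\le Cz$, $\|\bar B^{\circ2}\|_{\max}\le d^{-2/3}$ and $\|\Xi(\rho)B-\Xi(\bar\rho)\bar B\|_F\le C(v+zu)$.

The cubic term contributes $\lambda\kappa\langle B^{\circ3}-\bar B^{\circ3},\Delta\rangle$. This is nonnegative if $\kappa\ge0$. If $\kappa<0$, it is at least $-C\Lambda^2(\log d/d)u^2$ by (9).

Let $E=\nabla_0(B)-\nabla_0(\bar B)$. Using $Cwuv\le\frac\beta4v^2+C'zu^2$, we obtain
$$
\langle E,\Delta\rangle\ge\tfrac\beta4v^2-(Cz+C_\Lambda\bar\varepsilon)u^2,\qquad \|E\|_F^2\le Cv^2+Czu^2.
$$
In the resulting bound on $\|\Delta-\eta E\|_F^2$, the coefficient of $v^2$ is $C\eta^2-\beta\eta/2$. It is negative for small $\eta_0$, and the claim follows. ∎

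**Proof of Theorem 4.1.** Let $t_*=\lfloor T_*/\eta\rfloor\le d^{1+\gamma}$. Collect the randomness in the standard Gaussian vector
$$
\omega=\big(\sqrt d\,B'(0),\ G(0)/\sigma,\dots,G(t_*-1)/\sigma\big).
$$
Since $\mathcal R(-A,-B)=\mathcal R(A,B)$, every iterate $B(t)$ is an odd function of $\omega$.

Let $\Omega_0$ be the intersection of $\Omega_{\rm init}$ with the event that $\|G(s)\|\le3\sigma\sqrt d$ for all $s<t_*$. Its complement has negligible probability. Let $\Omega_t$ be the part of $\Omega_0$ on which $B(s)$ is regular and belongs to $\mathcal G$ for all $s<t$. Each $\Omega_t$ is symmetric. With $q'=q+\gamma+3$, we prove
$$
\mathbb P(\Omega_t\setminus\Omega_{t+1})\le2d^{-q'}\qquad(0\le t\le t_*). \tag{29}
$$

*Step 1: The Gram matrix.* On $\Omega_t$, (24) lets us apply Lemma A.3 with $\xi_0=C_\Lambda\varepsilon$ and $\xi_1=C_\Lambda\zeta$. For $s\le t$, with $\rho_s=\rho(B(s))$,
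$$
\rho_s\in\mathcal D,\qquad \|\rho_s\|\le Ce^{-c\eta s}+C_\Lambda\varepsilon,\qquad \|B(s)-US(s)V^\top\|\lesssim\zeta+\varepsilon\eta s. \tag{30}
$$
In particular, $\sum_{s<t}\eta\|\rho_s\|\le C+C_\Lambda c_*$.

*Step 2: Dependence on $\omega$.* Take $\omega,\bar\omega\in\Omega_t$, and mark the second trajectory with bars. Initially, $\|B(0)-\bar B(0)\|_F\le2d^{-1/2}\|\omega-\bar\omega\|_2$.

The gradient is tangent, so each row has norm at least $1-3\eta\sigma\sqrt d$ before normalization. Normalization is $1/m$-Lipschitz on vectors of norm at least $m$. It therefore expands distances by a factor of at most $e^{C\eta\varepsilon}$. With Lemma A.9, the product of the expansion factors over any range of steps before $t$ is at most $\exp(C+C_\Lambda c_*)$. For any given $\Lambda$, we choose $c_*$ so small that this is at most $e^{C+1}$.

The noise contributes
$$
\sum_{s<t}\eta\|G(s)-\bar G(s)\|_F\le\eta\sigma\sqrt t\,\|\omega-\bar\omega\|_2\le\gamma d^{-1/2}\|\omega-\bar\omega\|_2.
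$$
Adding the errors (23) of both trajectories, we obtain
$$
\|B(t)-\bar B(t)\|_F\le\frac L{\sqrt d}\|\omega-\bar\omega\|_2+\delta,\qquad \delta=C_\Lambda\Big(\frac1{\sqrt d}+\frac{\zeta T_*}d\Big). \tag{31}
$$
The constant $L$ does not depend on $\Lambda$. We always have $\delta\lesssim\zeta$. If $\kappa<0$, then $T_*\le d/\log d$, and so $\delta\lesssim d^{-1/2}$.

*Step 3: Delocalization.* By Lemma A.4, there is an odd $2L/\sqrt d$-Lipschitz map $F$ with $\|F(\omega)-B(t)\|_F\le4\delta$ on $\Omega_t$. Apply Lemma A.5 to $\sqrt dF/(2L)$, under the unconditioned Gaussian measure. With probability at least $1-d^{-q'}$,
$$
\|F\|_{\max}\le C_1\sqrt{\log d/d},\qquad \max_i\|F_{i,:}\|_{10}\le C_1d^{-2/5},\qquad \|F^{\circ3}\|\le C_1/d.
$$
The first bound also gives $(\sum_i\|F_{i,:}\|_\infty^4)^{1/4}\le C_1\sqrt\zeta$. The constant $C_1\ge1$ depends only on $L$ and $q'$. We now fix $\Lambda=2C_1$, and then $c_*$ as in Step 2.

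Passing from $F$ to $B(t)$ changes the row norms and the maximum norm in (9) by at most $4\delta$. This is $o(d^{-2/5})$ and $o(\sqrt\zeta)$. If $\kappa<0$, it is also $o(\sqrt{\log d/d})$. Moreover, $\|B(t)\|_{\max}\lesssim\zeta$, and so
$$
\|B(t)^{\circ3}-F^{\circ3}\|_F\lesssim\zeta^3=o(1/d).
$$
Together with (30), this shows that $B(t)\in\mathcal G$.

*Step 4: Regularity.* For $t\ge1$, apply Lemma A.6 conditionally on $B(t-1)$, with $B^\circ=B(t-1)-\eta\nabla(B(t-1))$. Its hypotheses hold on $\Omega_t$. For $t=0$, write $B'(0)=B^\circ-\eta G$ on an enlarged probability space, where $B^\circ$ is Gaussian with entry variance $1/d-\eta^2\sigma^2$ and independent of $G$. The hypotheses then hold outside a negligible event. This proves (29).

*Step 5: Conclusion.* Take a union bound over the exceptional events of Steps 3 and 4 for $t\le t_*$. With probability at least $1-d^{-q}$, all iterates up to $t_*$ are regular, lie in $\mathcal G$ and have entries of order at most $\zeta$. Together with Lemma A.3, this gives (4).

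Lemma A.3 also applies to $B_{\rm Gauss}$, with $E_s=G(s)$. Combining it with (30) gives (5). Finally, (25), (30) and $\varepsilon^2\le C/d$ give (6). ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

The parameter $\Lambda$ is now fixed and absorbed into $C$. We work on the event of Step 5 above. Write
$$
|Z|=\|Z\|_F/\sqrt n,\qquad z_s=e^{-c\eta s}+1/d,\qquad Y_s=B(s)P.
$$
Since $\sigma\le d^{-2}$, we have $\varepsilon\le2/d$ and $\|G(s)\|\le3d^{-3/2}$. By (24) and (30), $\|\rho_s\|+\|\nabla(B(s))\|\le Cz_s$. Also $\sum_{s\le t_*}\eta z_s\le C$.

*The matrix $Q$.* The law of $B(0)$ is invariant under right rotations. Hence $Q$ is uniform among matrices with orthonormal rows, and each row $u$ is uniform on the sphere. Write $u$ as a normalized Gaussian vector. Outside a negligible event, uniformly over the rows,
$$
d\|u\|_4^4=3+o(1),\qquad d^2\|u\|_6^6=15+o(1),\qquad d^3\|u\|_8^8\le C.
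$$
Given $u$, the range of $P$ is a uniform $(d-n)$-dimensional subspace of $u^\perp$. By concentration on the sphere, outside another negligible event,
$$
\|u^{\circ3}P\|_2^2=(1-r+o(1))\big(\|u\|_6^6-\|u\|_4^8\big)=\frac{6(1-r)+o(1)}{d^2}.
$$
Summing over the rows proves the first part of (8).

*The recursion for $Y_s$.* Because the gradient is tangent, the normalization in step $s$ multiplies on the left by a diagonal matrix $I+O(\eta z_s)$. Multiply (2) on the right by $P$, and use (22), (23) and (10). This gives $Y_0=0$ and
$$
Y_{s+1}=Y_s-\eta\lambda\kappa B(s)^{\circ3}P+\eta E_s,\qquad |E_s|\le Cz_s\Big(|Y_s|+\frac{\log d}d\Big)+Cd^{-3/2}. \tag{32}
$$
Since $|B(s)^{\circ3}|\le C/d$, Grönwall's inequality yields $|Y_s|\le C(\eta s+\log d)/d$. Therefore
$$
\sum_{s<t}\eta|E_s|\le C\Big(\frac{\log d}d+\tau^2+\frac\tau{\sqrt d}\Big). \tag{33}
$$

*Replacing $B(s)$ by $Q$.* Let $[Z]_m$ be the $m$-th root of the average of $|\sqrt dZ_{ij}|^m$ over all entries. Then $[Z]_2=|Z|$, and both $[B(s)]_8$ and $[Q]_8$ are bounded. Hölder's inequality and the interpolation bound $[Z]_4\le[Z]_2^{1/3}[Z]_8^{2/3}$ give
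$$
d\,|B(s)^{\circ3}-Q^{\circ3}|\le C[B(s)-Q]_4\le C|B(s)-Q|^{1/3}.
$$
By (4) and (5), $|B(s)-Q|\le C(e^{-c\eta s}+\zeta+\tau)$ for $s\le t$. Thus
$$
\sum_{s<t}\eta\,|B(s)^{\circ3}-Q^{\circ3}|\le C/d+C\tau(\tau+\zeta)^{1/3}.
$$
Summing (32) and using (33) proves (7).

*The Gaussian trajectory.* By Lemmas A.1 and A.3,
$$
\|B_{\rm Gauss}(s+1)P\|\le(1+C\eta z_s)\|B_{\rm Gauss}(s)P\|+C\eta d^{-3/2}.
$$
Since $B_{\rm Gauss}(0)P=0$, this gives the second part of (8). ∎

### B.2 Proof of Corollary 5.2

Take $q=2$. By the Borel–Cantelli lemma, the conclusions of both theorems hold almost surely for all large $d$. Here $\varepsilon\le2/d$ and $T_*\ge c_*d/2$. If $T_{\max}=o(d)$, both suprema tend to zero by (5).

Otherwise, $T_{\max}\ge\tau d$ along a subsequence, for some fixed $\tau>0$ that we may take as small as we wish. At $t=\lfloor\tau d/\eta\rfloor$, (7) and (8) give
$$
\frac{\|B(t)P\|_F}{\sqrt n}\ge\lambda\kappa\sqrt{6(1-r)}\,\tau-C\tau^{4/3}-o(1)\ge c\tau.
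$$
Every $n\times d$ matrix satisfies $\|Z\|\ge\|ZP\|_F/\sqrt n$. Since $\|B_{\rm Gauss}(t)P\|=o(1)$ and $USV^\top P=0$ for every $S$, neither supremum tends to zero. ∎
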